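# Can Self-Prediction Stand Alone? Exponential Separations Between Stand-Alone and Auxiliary Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Voelcker et al. (2024) compare latent self-prediction with observation reconstruction through the stationary points of their learning dynamics. We ask how far this comparison extends to the features reached from a random initialization. For symmetric chains with one-hot observations and weak distractions, we determine the worst-case width that stand-alone self-prediction needs, up to a constant. It does not depend on the size of the distractor. We then show that an observation function arbitrarily close to the identity, together with a distractor arbitrarily close to white noise, raises this width to a constant fraction of the number of states. The gap is exponential in the number of noise bits, and reconstruction is unaffected. Adding a TD loss with any positive weight removes the obstruction for all sufficiently weak distractors: the joint flow learns the whole reward-relevant subspace almost surely, at the smallest possible width. On our hard instance it does so in logarithmic time.

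## 1 Introduction

Latent self-prediction and observation reconstruction are common ways to train the encoder of a reinforcement learning agent. Voelcker et al. (2024) study both with linear networks, modelling distractions by Kronecker products and observation functions by invertible matrices. Three of their conclusions concern us.

- With positive eigenvalues, every eigenspace other than the top one is unstable for self-prediction (their Proposition 1). On symmetric chains they expect the two losses to learn the same features.
- Observation functions only reparameterize the stationary points of self-prediction, so they expect it to be the more robust loss (their Proposition 3 and Insight 2).
- Self-prediction combined with TD learning has a critical point with zero value error (their Proposition 5). They leave its stability open.

These statements describe where training can stop. We ask two questions about where it does stop. *(a) If a distraction and an observation function leave the top eigenspace unchanged, can they still prevent self-prediction from learning it?* *(b) Can the TD loss, whose gradient has rank one, restore that entire subspace?*

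Section 3 defines weak distractions and mild observation functions. Section 4 answers (a) with a width lower bound that is linear in the number of states, the largest possible order. Section 5 answers (b) with a global convergence theorem.

The table summarizes the results on one family of MDPs, with $d$ relevant states, $m$ distractor states and $n=dm$ states in total. Here $\lambda_d$ is the smallest eigenvalue of the relevant process.

| Loss | Observations | Relevant subspace |
|---|---|---|
| Reconstruction | nearly one-hot | learned at width $d$ |
| Self-prediction | one-hot | learned at width $O(d/\lambda_d)$ |
| Self-prediction | nearly one-hot | **entirely lost at every width from $d$ to $\Omega(n)$** |
| Self-prediction + TD | nearly one-hot | learned at width $d$, in time $O(\log m)$ |

Appendix A discusses earlier work. Appendices B and C contain the proofs.

## 2 Background

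**Policy evaluation.** A fixed policy gives a transition matrix $P\in\mathbb R^{n\times n}$, a reward $r$ and a value function $V=(I-\gamma P)^{-1}r$, with $\gamma\in[0,1)$. All our chains are symmetric, so uniform sampling is on-policy. We write $\|\cdot\|$ for the operator norm.

### 2.1 Linear networks and their training flows

Let $\mathcal O\in\mathbb R^{n\times n}$ be an invertible observation matrix and $\Phi\in\mathbb R^{n\times k}$ an encoder of *width* $k\le n$. The features are the columns of $\mathcal O\Phi$. With a latent model $F$, a decoder $\Psi$ and value weights $w$, the losses of Voelcker et al. are, up to a common factor,

$$
\begin{aligned}
L_{\rm rec}&=\tfrac12\|\mathcal O\Phi F\Psi-P\mathcal O\|_F^2,\\
L_{\rm lat}&=\tfrac12\|\mathcal O\Phi F-[P\mathcal O\Phi]_{\rm sg}\|_F^2,\\
L_{\rm td}&=\tfrac12\|\mathcal O\Phi w-[r+\gamma P\mathcal O\Phi w]_{\rm sg}\|^2,
\end{aligned}
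$$

where sg stops the gradient. *Stand-alone* self-prediction uses $L_{\rm lat}$. *Auxiliary* self-prediction uses $L_{\rm lat}+\beta L_{\rm td}$ with $\beta>0$.

**Assumption 1.** Training is in the two-timescale regime. The heads equal their least-squares or TD solutions, and $\dot\Phi=-\nabla_\Phi L$. The initial encoder is $\Phi_0=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma\in\mathbb R^{n\times k}$ has independent standard Gaussian entries.

Thus $\Phi_0$ is a uniformly random orthonormal frame. All these flows conserve $\Phi^\top\Phi=I$ (see Tang et al., 2023).

## 3 Formalizing weak distractions and mild observation functions

### 3.1 Distractions close to white noise

**Assumption 2.** The *foreground* is a symmetric stochastic matrix $A\in\mathbb R^{d\times d}$, $d\ge2$, with eigenvalues $1=\lambda_1>\dots>\lambda_d>0$. Its reward $r_A$ has a nonzero component along every eigenvector.

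**Definition 1.** Let $J=\mathbf 1\mathbf 1^\top/m$ be the transition matrix of white noise on $m$ states. A symmetric stochastic matrix $N$ is an *$\varepsilon$-white distractor* if $\|N-J\|\le\varepsilon$. The distracted process is

$$P=A\otimes N,\qquad r=Er_A,\qquad E=I_d\otimes\mathbf 1/\sqrt m .$$

The factor $1/\sqrt m$ keeps the reward on the same scale as the features. The *foreground subspace* $\mathcal F=\operatorname{span}(E)$ consists of the functions that ignore the distractor. It is the smallest $P$-invariant subspace containing $r$. If $\varepsilon<\lambda_d$, it is both the top-$d$ eigenspace and the top-$d$ singular space of $P$.

We use two examples.

- **Non-repeating noise** draws uniformly among the states other than the current one: $N=(mJ-I)/(m-1)$. It is $\frac1{m-1}$-white.
- **Flicker noise** lives on bit strings, so $m$ is a power of two. With probability $\varepsilon$ it flips the first bit, and otherwise it redraws the whole string. Its eigenvalues are $1$, $\varepsilon$ and $-\varepsilon$, with multiplicities $1$, $m/2-1$ and $m/2$. It is $\varepsilon$-white.

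### 3.2 Observation functions close to the identity

For $a\in[0,\frac12]$ let

$$\mathcal O_a=(I+aP)^{-1/2},\qquad\text{so that}\qquad\|\mathcal O_a-I\|\le a .$$

To first order, $\mathcal O_a$ subtracts from each one-hot observation a small multiple of its expected successor. The case $a=0$ is the one-hot encoding. We take $\mathcal O=\mathcal O_a$ unless stated otherwise.

We measure progress by the overlap $M_t=E^\top\Phi_t\Phi_t^\top E$, which satisfies $0\preceq M_t\preceq I_d$. A flow *learns the foreground* if $M_t\to I$. Since $\mathcal O_a$ preserves $\mathcal F$, the limiting features then contain $\mathcal F$ and the TD solution equals $V$. The *learning time* is

$$T=\inf\{t:M_t\succeq0.99\,I\}.$$

Assumptions 1 and 2 hold from here on.

## 4 Self-prediction as a stand-alone loss

Our baseline follows from the classical analysis of linear autoencoders (Baldi and Hornik, 1989).

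**Proposition 1 (Reconstruction).** If $N$ is $\frac{\lambda_d}{2}$-white and $k\ge d$, reconstruction learns the foreground almost surely, for every $a\in[0,\frac12]$.

Self-prediction behaves differently because the eigenvalues of its latent model never change sign.

**Proposition 2 (Conservation of signs).** Let $p$ be the number of positive eigenvalues of the initial latent model. If $\operatorname{rank}P\ge k$, stand-alone self-prediction converges almost surely to an invariant subspace carrying the $p$ largest and the $k-p$ smallest eigenvalues of $P$. If $\operatorname{rank}P\le k$, the limit almost surely contains the range of $P$.

### 4.1 Case 1: One-hot observations

A stochastic matrix has nonnegative trace. This is enough to guarantee a supply of positive signs.

**Proposition 3 (Sufficient width).** There is an absolute constant $C$ with the following property. Let $a=0$, $\|N-J\|<\lambda_d$ and $k\ge C(d+\log(1/\delta))/\lambda_d$. Then stand-alone self-prediction learns the foreground with probability at least $1-\delta$.

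**Proposition 4 (Necessary width).** Let $a=0$, let $N$ be non-repeating noise, and fix $A$ and $k$. As $m\to\infty$, the number $\operatorname{tr}M_\infty$ of foreground eigenvectors learned by stand-alone self-prediction converges in law to

$$p_*=\#\{\text{eigenvalues of }G^\top AG\text{ that exceed }\operatorname{tr}A\},$$

where $G\in\mathbb R^{d\times k}$ is standard Gaussian. Moreover:

1. $\Pr(p_*=d)\le k\lambda_d/\operatorname{tr}A$.
2. Let $d\to\infty$, $\lambda_d\to1$ and $k/d\to\rho\ge1$. If $\rho>4$, then $\Pr(p_*=d)\to1$. If $\rho<4$, then $p_*/d$ converges in probability to a constant below one. For $\rho=1$ this constant is $\frac23-\frac{\sqrt3}{2\pi}\approx0.39$.

Part 1 matches the order $d/\lambda_d$ in Proposition 3 whenever $\operatorname{tr}A\ge d/2$. All eigenvalues in this example are at least $-1/(m-1)$. The positivity hypothesis in Proposition 1 of Voelcker et al. therefore cannot be relaxed by any fixed amount.

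> **Insight 1.** With one-hot observations, a weak distraction can force self-prediction to be wider than reconstruction. The extra width does not grow with the distractor.

### 4.2 Case 2: Nearly one-hot observations

An observation function removes the constraint on the trace. This gives our main lower bound.

**Proposition 5 (Failure at linear width).** There is an absolute constant $c>0$ with the following property. Let $a,\varepsilon\in(0,\frac12]$, let $N$ be flicker noise, and put

$$k_*=a^2\varepsilon^2m\operatorname{tr}(A^2)\ \ge\ a^2\varepsilon^2\lambda_d^2\,n .$$

For every width $d\le k\le ck_*$, the following hold for stand-alone self-prediction with probability at least $1-4e^{-ck_*}$.

1. The overlap $\operatorname{tr}M_t$ decreases monotonically to zero. In the limit, the best linear approximation of $V$ is the zero function.
2. If also $k\le m/2$, the limiting features are functions of the distractor state alone.
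3. There are $\eta_0,C>0$, depending only on $A,a,\varepsilon$, such that for every observation matrix with $\|\mathcal O-\mathcal O_a\|=\eta\le\eta_0$,
$$\limsup_{t\to\infty}\|E^\top\mathcal O\Phi_t\|\le C\eta .$$

Part 1 shows that early stopping does not improve the overlap. Part 2 rules out nonlinear value heads. Part 3 shows that the failure occurs on a ball of observation functions whose radius does not shrink with $m$.

The possible limits in Proposition 2 are the same for every $a$. The observation function changes only their probabilities, which an analysis of stationary points cannot detect.

> **Insight 2.** An arbitrarily small change of observations can take self-prediction from success to complete failure while reconstruction still succeeds.

## 5 Self-prediction together with value learning

**Proposition 6 (Global convergence of the auxiliary flow).** For every $\beta>0$ there is $\varepsilon_0=\varepsilon_0(A,r_A,\gamma,\beta)>0$ such that:

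1. For every $m$, every $\varepsilon_0$-white distractor, every $a\in[0,\frac12]$ and every $k\ge d$, auxiliary self-prediction learns the foreground almost surely.
2. For flicker noise with fixed $\varepsilon\in(0,\varepsilon_0]$, $a$ and $k\ge d$, we have $T=O(\log m)$ with probability tending to one as $m\to\infty$.

For weak distractions, this strengthens the existence of a critical point with zero value error to almost sure convergence. Width $d$ is necessary for $M=I$. Propositions 1, 3, 5 and 6, applied to flicker noise with small fixed $\varepsilon$, give the table in the introduction.

Exactly white noise shows that the two losses together can do what neither does alone.

**Proposition 7 (Learning times under white noise).** Let $N=J$ and $a=0$, and fix $k\ge d$ and $\delta>0$. For large $m$, the following hold with probability at least $1-\delta$, with constants independent of $m$.

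1. Stand-alone self-prediction has $T=\Theta(m)$.
2. TD learning alone has $T=\infty$. The second largest eigenvalue of $M_t$ is $O(m^{-1/2})$ at all times.
3. Auxiliary self-prediction has $T=\Theta(\log m)$.

Informally, TD learning brings a reward direction into the representation. Self-prediction then adds the successor of each direction already present, until the subspace is invariant.

> **Insight 3.** Under weak distractions, self-prediction can be exponentially more effective as an auxiliary loss than alone, in both width and time.

## 6 Conclusions

The stability and invariance results of Voelcker et al. do not extend to a general guarantee about the features that stand-alone self-prediction learns. Such a guarantee fails for symmetric chains, nearly white distractors, nearly one-hot observations and widths proportional to the state space. In the same setting, their existence result for the auxiliary loss extends to global convergence at the optimal width.

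## A Related work

The model and the comparison of stand-alone with auxiliary training come from Voelcker et al. (2024). They also note that negative eigenvalues alter stability, and their MinAtar experiments show stand-alone self-prediction failing on several games. Tang et al. (2023) introduced the flow, its conservation law and its trace objective for symmetric one-hot problems. They give a two-state chain with a negative eigenvalue on which some initializations miss the top eigenvector. That example is the closest precursor of our lower bounds.

Arbel et al. (2026) prove convergence and classify the stable equilibria of a ridge-regularized two-view flow. Their equilibria combine leading positively and negatively correlated directions, as in Proposition 2. Dai et al. (2026) prove convergence of an exact linear BYOL iteration for positive semidefinite operators. De Melo Costa et al. (2026) study escape from the zero encoder for a given predictor. Our contribution is to determine which attractor a random initialization selects, how this depends on width and observations, and how a TD loss changes it.

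Predictive losses are known to discard features that are hard to predict or that compete with slower ones (Sobal et al., 2022; Pendharkar, 2026; Ren et al., 2026). In our examples, every relevant direction is more predictable than every distracting one, and capacity is in excess.

Yu et al. (2025) characterize zero-loss solutions of self-prediction with an auxiliary head. They also observe empirically that the combined loss learns more than either part. Proposition 7 proves a dynamical separation of this kind. Its first part is an instance of slow escape from a flat initialization (Ben Arous et al., 2021; see Littwin et al., 2024, for learning times in linear self-distillation).

## B Auxiliary facts and lemmata

### B.1 Standard results

Call a critical point of a function $f$ *second-order* if the Hessian there is negative semidefinite.

**Fact 1.** Let $f$ be analytic on a compact analytic Riemannian manifold. Its gradient ascent trajectories have uniformly bounded length and converge (Łojasiewicz, 1984; Kurdyka, 1998). For almost every initial point, the limit is second-order (Lee et al., 2019, applied to the time-one map).

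**Fact 2.** There is an absolute constant $C_0$ such that the following holds. Let $B$ be symmetric, let $G$ be standard Gaussian with $j$ columns, and let $t\ge j$. With probability at least $1-2e^{-t}$,

$$\|G^\top BG-(\operatorname{tr}B)I\|\le C_0\big(\|B\|_F\sqrt t+\|B\|t\big).$$

This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) with a union bound over a $\frac14$-net. In particular, if $G$ has $\ell$ rows and $\ell/t$ exceeds an absolute constant, its singular values lie in $[\sqrt\ell/2,2\sqrt\ell]$ with this probability.

### B.2 Structure of the flows

Put

$$Q=P(I+aP)^{-1},\qquad s=\mathcal O_ar,\qquad g=\gamma+a,\qquad h(x)=\frac{x}{(1-ax)^2},$$

$$\Pi=\Phi\Phi^\top,\qquad S=\Phi^\top Q\Phi,\qquad X=E^\top\Phi .$$

Then $M=XX^\top$. The map $x\mapsto x/(1+ax)$ preserves signs and order, and $Q$ has the same eigenspaces as $P$. Also,

$$I-aQ=\mathcal O_a^2\succeq\tfrac23I,\qquad I-gQ=\mathcal O_a(I-\gamma P)\mathcal O_a\succeq\tfrac23(1-\gamma)I.$$

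Hence $(I-aS)^{-1}$ and $(I-gS)^{-1}$ are bounded uniformly in $N$, $m$, $k$ and $a$.

**Lemma 1 (Gradient form).** The heads are $F=(I-aS)^{-1}S$ and $w=(I-gS)^{-1}\Phi^\top s$. With $u=s+gQ\Phi w$ and $\beta\ge0$, the flow of $L_{\rm lat}+\beta L_{\rm td}$ is

$$\dot\Phi=(I-\Pi)\nabla f,\qquad\nabla f=Q\Phi h(S)+\beta uw^\top. \tag{1}$$

It is gradient ascent on $\{\Phi^\top\Phi=I\}$ for the analytic function

$$f=\tfrac12\operatorname{tr}\varphi(S)+\tfrac\beta2s^\top\Phi(I-gS)^{-1}\Phi^\top s,\qquad\varphi'=h.$$

*Proof.* The normal equations are $(I-aS)F=S$ and $(I-gS)w=\Phi^\top s$. They give $I+aF=(I-aS)^{-1}$ and $w=\Phi^\top u$. Therefore

$$
\begin{aligned}
-\nabla_\Phi L_{\rm lat}&=\big(Q\Phi-(I-aQ)\Phi F\big)F=(Q\Phi-\Phi S)h(S),\\
-\nabla_\Phi L_{\rm td}&=(s+gQ\Phi w-\Phi w)w^\top=(I-\Pi)uw^\top .
\end{aligned}
$$

Differentiating $f$ gives the stated $\nabla f$. The matrix $\Phi^\top\nabla f=Sh(S)+\beta ww^\top$ is symmetric, so the tangential part of $\nabla f$ is $(I-\Pi)\nabla f$. ∎

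**Lemma 2 (Determinant identity).** Suppose $Q=EQ_0E^\top$ with $Q_0$ invertible, and $s=Es_0$. Define

$$K=(Q_0^{-1}-aM)^{-1},\qquad v=(I-gQ_0M)^{-1}s_0,$$

$$H(M)=KMK+\beta vv^\top\succeq0,\qquad D(M)=\operatorname{tr}\big((I-M)H(M)\big)\ge0.$$

1. We have $\nabla f=EHX$ and $\dot X=(I-M)HX$. If $M\succ0$, then $\frac{d}{dt}\log\det M=2D(M)$. Here $E$ may be any matrix with orthonormal columns.
2. If $N=J$ and $\beta>0$, then $D(M)\ge c\operatorname{tr}(I-M)$ for all $0\preceq M\preceq I$, where $c=c(A,r_A,\gamma,\beta,a)>0$.

*Proof.* The inverses exist because $Q_0M$ and $S=X^\top Q_0X$ have the same nonzero eigenvalues. From $XS=MQ_0X$ we get $Q_0Xh(S)=KMKX$. From $w=\Phi^\top u$ we get $u=Ev$ and $w=X^\top v$. Substituting into (1) proves part 1.

For part 2, $Q_0=A(I+aA)^{-1}$ and $s_0=(I+aA)^{-1/2}r_A$. Suppose $D(M)=0$. Then $(I-M)KM=0$ and $(I-M)v=0$. The space $W=\ker(I-M)$ is therefore invariant under $K$, and hence under $Q_0^{-1}=K^{-1}+aM$. It contains $v$, and so it contains $s_0=v-gQ_0Mv$.

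By Assumption 2, the only $Q_0$-invariant subspace containing $s_0$ is $\mathbb R^d$. Thus $D$ vanishes only at $M=I$. Near $M=I$ the inequality holds because $H(I)\succ0$. Elsewhere it follows from compactness. ∎

### B.3 Escape from saddle points

**Lemma 3.** In the setting of Fact 1, let $\mathcal U$ be an open set containing all second-order critical points. The initial points whose trajectories avoid $\mathcal U$ during $[0,\tau]$ have volume at most $Ce^{-c\tau}$, for constants $C,c>0$.

*Proof.* We first show that every $x\notin\mathcal U$ has a neighbourhood such that the points staying in it for time $\tau$ have exponentially small volume. If $x$ is not critical, choose a neighbourhood on which the gradient is bounded away from zero. Trajectories leave it in bounded time.

If $x$ is critical, we use a coupling argument like that of Jin et al. (2017). In normal coordinates, the vector field is the Hessian plus a remainder. Let $\lambda>0$ be the smallest positive eigenvalue of the Hessian, and choose a ball on which the remainder is $\lambda/4$-Lipschitz. Split the difference of two trajectories as $y_++y_-$, along the positive eigenspace and its complement. While $|y_+|\ge|y_-|$,

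$$\tfrac d{dt}\big(|y_+|^2-|y_-|^2\big)\ge2\lambda|y_+|^2-\tfrac\lambda2\big(|y_+|^2+|y_-|^2\big)\ge\lambda\big(|y_+|^2-|y_-|^2\big).$$

So two points with $y_-=0$ that both stay for time $\tau$ are within $O(e^{-\lambda\tau/2})$ of each other. Fubini's theorem gives the claim.

Cover the complement of $\mathcal U$ by finitely many such neighbourhoods. Choose $\rho>0$ so that every $\rho$-ball centred in the complement lies in one of them. Choose an integer $L$ such that all trajectories are shorter than $L\rho$, and set $\tau_i=b^i\tau_0$.

A trajectory avoiding $\mathcal U$ until time $\tau_L$ has length below $\rho$ on some interval $[\tau_i,\tau_{i+1}]$ with $i<L$. It stays in one neighbourhood during that interval. The flow up to time $\tau_i$ distorts volume by at most $e^{C\tau_i}$. The initial points in question therefore have volume at most

$$\sum_{i<L}Ce^{C\tau_i-c(b-1)\tau_i}.$$

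For a large constant $b$ this is at most $CLe^{-\tau_0}$. Take $\tau_0=b^{-L}\tau$. ∎

## C Proofs of the propositions

### Proofs for Section 4

**Proof of Proposition 1.** With optimal heads, reconstruction is gradient ascent on $\frac12\operatorname{tr}(\Pi'Z)$, where $Z=P\mathcal O_a^2P$ and $\Pi'$ projects onto $\operatorname{span}(\mathcal O_a\Phi)$. The map $\Phi\mapsto\Pi'$ is a submersion onto the Grassmannian. Critical points therefore correspond to $Z$-invariant subspaces.

At a second-order point, no outside eigenvalue exceeds an inside one, since rotating the inside eigenvector towards the outside one would increase the objective to second order. The eigenvalues of $Z$ are at least $\frac23\lambda_d^2$ on $\mathcal F$ and at most $\frac13\lambda_d^2$ on $\mathcal F^\perp$. So every second-order point contains $\mathcal F$, and Fact 1 applies. ∎

**Proof of Proposition 2.** The matrices $F$ and $S$ have the same numbers of positive and negative eigenvalues. By Sylvester's law of inertia,

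$$p=\#\{\text{positive eigenvalues of }\Gamma^\top Q\Gamma\}. \tag{2}$$

Suppose $\operatorname{rank}P\ge k$, so that $S$ is almost surely invertible at time zero. With $R=(I-\Pi)Q\Phi$, equation (1) gives

$$\dot S=R^\top Rh(S)+h(S)R^\top R,\qquad\tfrac d{dt}\log|\det S|=2\|R(I-aS)^{-1}\|_F^2\ge0. \tag{3}$$

Since $S$ is bounded, its eigenvalues stay bounded away from zero. The limit given by Fact 1 therefore has $p$ positive and $k-p$ negative eigenvalues. At the limit $Rh(S)=0$, so $R=0$ and the span is invariant.

Rotate an inside eigenvector with eigenvalue $q$ by an angle $\theta$ towards an outside eigenvector with eigenvalue $q'$. This changes one eigenvalue of $S$ to $q+(q'-q)\sin^2\theta$. The second derivative of $f$ at $\theta=0$ is $h(q)(q'-q)$, which is nonpositive at a second-order point. Thus each positive inside eigenvalue is at least every outside eigenvalue, and each negative inside eigenvalue is at most every outside one.

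If $\operatorname{rank}P\le k$, apply Lemma 2(1) with $E$ a basis of the range of $P$. Almost surely $\det M_0>0$, and the determinant does not decrease. Hence $H=KMK\succ0$ at the limit, and $D=0$ forces $M=I$. ∎

**Proof of Proposition 3.** By Proposition 2, it suffices to show that $\Gamma^\top P\Gamma$ has at least $d$ positive eigenvalues. Put $t=d+\lceil\log(12/\delta)\rceil$ and $\sigma=\|P\|_F$. Let $L$ be a large absolute integer. Each case uses Fact 2 at most six times, so it fails with probability at most $\delta$.

*Case 1: $\sigma\le L\sqrt t$.* Let $B=P-EAE^\top$. Since $\operatorname{tr}P\ge0$, we have $\operatorname{tr}B\ge-d$. Let $W\in\mathbb R^{k\times d}$ be an orthonormal basis of the row space of $E^\top\Gamma$. The matrix $\Gamma^\top B\Gamma$ is independent of $E^\top\Gamma$, so Fact 2 gives

$$W^\top\Gamma^\top P\Gamma W\succeq\big(\lambda_dk/4-d-C_0(L+1)t\big)I.$$

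This is positive definite if $C$ is large enough.

*Case 2: $\sigma>L\sqrt t$.* Let $G$ be the first $d$ columns of $\Gamma$, and $G'$ the next $\ell=Lt$ columns. Fact 2 applied to $P^2$ gives $\sigma_{\min}(PG)\ge\sigma/2$. Let $U$ be an orthonormal basis of the range of $PG$, and $W$ one of the row space of $U^\top G'$. Write

$$Y=G'W=UZ+Y_0,\qquad Z=U^\top G'W.$$

The singular values of $Z$ lie in $[\sqrt\ell/2,2\sqrt\ell]$. Given $G$ and $U^\top G'$, the matrix $Y_0$ is distributed as $I-UU^\top$ times a standard Gaussian $n\times d$ matrix. Fact 2 and $\operatorname{tr}P\ge0$ give

$$G^\top PG\succeq-C_0(\sigma\sqrt t+t)I,\qquad Y_0^\top PY_0\succeq-\big(d+C_0(\sigma\sqrt t+t)\big)I,$$

$$\|U^\top PY_0\|^2\le(1+2C_0)t.$$

We also have $\|Z^\top U^\top PUZ\|\le4\ell$ and $t\le\ell<\sigma\sqrt t$. So both diagonal blocks of $[G\ Y]^\top P[G\ Y]$ are at least $-C_1\sigma\sqrt t\,I$, where $C_1$ does not depend on $L$.

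The off-diagonal block $(PG)^\top UZ$ has all $d$ singular values at least $\sqrt L\,\sigma\sqrt t/4$. If $L>16C_1^2$, Weyl's inequality gives $d$ positive eigenvalues. This matrix is a compression of $\Gamma^\top P\Gamma$, which proves the claim. ∎

**Proof of Proposition 4.** Here $P=EAE^\top+B$ with $B=-A\otimes(I-J)/(m-1)$. The matrix $P$ is positive definite on $\mathcal F$ and negative definite on $\mathcal F^\perp$. Proposition 2 therefore gives $\operatorname{tr}M_\infty=p$.

We have $\operatorname{tr}B=-\operatorname{tr}A$ and $\|B\|_F^2\le d/(m-1)$. Hence $\Gamma^\top P\Gamma$ converges in law to $G^\top AG-(\operatorname{tr}A)I$. The limit is almost surely invertible, so $p$ converges in law to $p_*$.

If $p_*=d$, then $A^{1/2}GG^\top A^{1/2}\succ(\operatorname{tr}A)I$. Testing this on the last eigenvector of $A$ gives $\lambda_d\chi_k^2>\operatorname{tr}A$. Markov's inequality proves part 1.

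For part 2, note that $\lambda_dG^\top G\preceq G^\top AG\preceq G^\top G$ and $\operatorname{tr}A/d\to1$. The spectral distribution of $GG^\top/d$ converges to a law with positive density on $((\sqrt\rho-1)^2,(\sqrt\rho+1)^2)$ (Marchenko and Pastur, 1967). For $\rho>1$, its smallest eigenvalue converges to the left endpoint (Silverstein, 1985). That endpoint exceeds $1$ exactly when $\rho>4$. For $\rho=1$, the mass above $1$ is

$$\frac1{2\pi}\int_1^4\sqrt{\frac{4-x}{x}}\,dx=\frac23-\frac{\sqrt3}{2\pi}.\qquad∎$$

**Proof of Proposition 5.** *The initial signs.* For $0\le x\le\frac12$,

$$\frac{x}{1+ax}-\frac{x}{1-ax}\le-2ax^2.$$

Pair the eigenvalues $\pm\varepsilon\lambda_j$ of $P$, and use $d\le ck_*$ with $c\le1$. This gives

$$\operatorname{tr}Q\le d-k_*/a,\qquad\|Q\|_F^2\le d+4k_*/a^2\le5k_*/a^2,\qquad\|Q\|\le1.$$

Apply Fact 2 to $Q$ with $t=ck_*$, and to $I$ with $t=n\ge ck_*$. For a small absolute $c$, with probability at least $1-4e^{-ck_*}$,

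$$\Gamma^\top Q\Gamma\preceq\Big(c-\tfrac1a+C_0\big(\tfrac{\sqrt{5c}}a+c\big)\Big)k_*I\preceq-\frac{k_*}{2a}I,\qquad\|\Gamma\|^2\le(1+2C_0)n.$$

On this event $S\preceq-\kappa I$ at time zero, for some $\kappa=\kappa(A,a,\varepsilon)\in(0,\varepsilon\lambda_d/2]$.

*Parts 1 and 2.* By (3), $S$ stays negative definite and bounded away from zero. Let $e$ be an eigenvector of $Q$ with eigenvalue $q>0$. Then

$$\tfrac d{dt}(e^\top\Phi)=(e^\top\Phi)(qI-S)h(S), \tag{4}$$

and $(qI-S)h(S)$ is uniformly negative definite. So $|e^\top\Phi|$ decreases to zero. Summing the squares over an eigenbasis of $\mathcal F$ proves part 1, since $V\in\mathcal F$ and $\mathcal O_a$ preserves $\mathcal F^\perp$.

The smallest eigenvalue of $P$ is $-\varepsilon$. Its eigenspace has dimension $m/2$ and consists of vectors $\mathbf 1_d\otimes y$. Part 2 follows from Proposition 2 with $p=0$.

*Part 3.* Keep $Q$ and $S$ as defined through $\mathcal O_a$. The flow for $\mathcal O$ preserves $\Phi^\top\Phi=I$. Its vector field differs from (1) by $O(\eta)$ in operator norm, uniformly in $m$ and $k$. Let $\tau$ be the first time at which $\lambda_{\max}(S)=-\kappa/2$. Before $\tau$, the first equation in (3) gives

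$$\lambda_{\max}(S_t)\le-\kappa+O(\eta t). \tag{5}$$

Before $\tau$ we also have $(qI-S)h(S)\preceq-\frac{\kappa^2}9I$ for every $q>0$. Let $\Phi_+$ be the projection of $\Phi$ onto the positive eigenspaces of $Q$. There are at most $2d$ of these. Applying (4) to each whole eigenspace gives

$$\|\Phi_+\|\le2d\,e^{-\kappa^2t/9}+O(\eta).$$

All other eigenvalues of $Q$ are at most $-2\kappa$, so

$$\lambda_{\max}(S_t)\le-2\kappa+2\|\Phi_+\|^2. \tag{6}$$

If $\tau$ were finite, (5) would force $\tau=\Omega(1/\eta)$. For small $\eta$, (6) would then give $\lambda_{\max}(S_\tau)<-\kappa$, a contradiction. Hence $\tau=\infty$, and $\|E^\top\mathcal O\Phi\|\le\|\Phi_+\|+\eta$ proves the claim. ∎

### Proofs for Section 5

**Proof of Proposition 6(1).** By Fact 1, it suffices to show that every second-order critical point has $M=I$ when $\varepsilon$ is small. Suppose not. Then there is a sequence of instances with $\varepsilon\to0$, with arbitrary $m$, $k\ge d$ and $a$, each having a second-order critical point with $M\ne I$. Pass to a subsequence along which $a$ converges and $M\to M_*$.

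Write $Q=EQ_0E^\top+B$, where $Q_0=A(I+aA)^{-1}$, $BE=0$ and $\|B\|\le2\varepsilon$. Let $H$ be the matrix of Lemma 2 for $B=0$, and let $H_*$ be the limit of $H(M)$.

The gradient $\nabla f$ is built by sums and products from $\Phi$, $Q$, $s$ and two uniformly bounded inverses. Consequently

$$\nabla f=EH(M)X+O(\varepsilon) \tag{7}$$

in operator norm, uniformly in $m$ and $k$. The same error bound holds after differentiating along a curve with bounded velocity.

*Step 1: the first-order condition.* Multiply $(I-\Pi)\nabla f=0$ by $E^\top$ on the left and $X^\top$ on the right. By (7), $(I-M_*)H_*M_*=0$.

*Step 2: the second-order condition.* Let $z$ be any unit vector in $\ker M_*$, so that $|X^\top z|\to0$. Since $k\ge d$, there are unit vectors $b\in\mathbb R^k$ with $x=Xb\to0$. Let $e$ be the unit vector along $(I-\Pi)Ez$. Then $y=E^\top e\to z$. Consider the curve of orthonormal frames

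$$\Phi(\theta)=\Phi+\big((\cos\theta-1)\Phi b+\sin\theta\,e\big)b^\top .$$

Along this curve,

$$M'(0)=xy^\top+yx^\top\to0,\qquad M''(0)=2(yy^\top-xx^\top)\to2zz^\top.$$

For $B=0$ we have $\frac{df}{d\theta}=\frac12\operatorname{tr}(H(M)M')$. The matrices $\Phi'$ and $\Phi''$ have rank one and norm one, so (7) shows that $B$ changes $\frac{d^2f}{d\theta^2}$ by $O(\varepsilon)$.

The second derivative at zero therefore tends to $z^\top H_*z$. It is nonpositive and $H_*\succeq0$, so $H_*z=0$. Together with Step 1, this gives $(I-M_*)H_*=0$. By Lemma 2(2), $M_*=I$.

*Step 3: exactness.* Put $\Delta=(I-\Pi)E$ and $\zeta=\|\Delta\|$. Then $\Delta^\top\Delta=\Delta^\top E=I-M$ and $0<\zeta\to0$. Split $\nabla f\,X^\top=ET_1+T_2$, where

$$T_1=H(M)M+O(\varepsilon)\to H_*\succ0,\qquad T_2=B\Phi h(S)X^\top+\beta g\,B\Phi w\,(Xw)^\top .$$

Since $\Pi E=E+O(\zeta)$ and $QE=EQ_0$, we have $\Pi Q\Pi E=EQ_0+O(\zeta)$. This relation passes to products and to uniformly bounded inverses, so

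$$
\begin{aligned}
\Phi h(S)X^\top&=h(\Pi Q\Pi)E=Eh(Q_0)+O(\zeta),\\
\Phi w&=(I-g\Pi Q\Pi)^{-1}\Pi s=E(I-gQ_0)^{-1}s_0+O(\zeta).
\end{aligned}
$$

Because $BE=0$, it follows that $T_2=O(\varepsilon\zeta)$. Criticality now gives, for a constant $c>0$,

$$0=\operatorname{tr}(\Delta^\top\nabla f\,X^\top)=\operatorname{tr}\big((I-M)T_1\big)+\operatorname{tr}(\Delta^\top T_2)\ge\big(c-O(\varepsilon)\big)\zeta^2.$$

The right side is eventually positive, a contradiction. ∎

**Proof of Proposition 6(2).** We reduce to a flow that does not depend on $m$. For flicker noise, $\mathcal F^\perp$ splits into $2d$ orthogonal subspaces on which $P$ equals $\pm\varepsilon\lambda_i$. Each has dimension at least $m/2-1$.

Write the component of $\Gamma$ in the $j$-th subspace in QR form as

$$U_jR_j=(U_j\Theta_j^\top)(\Theta_jR_j),$$

where the $\Theta_j$ are independent uniformly random $k\times k$ orthogonal matrices. The span of $E$ and the $U_j\Theta_j^\top$ is $Q$-invariant and contains $s$ and the columns of $\Gamma$. The flow therefore stays in this span.

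In this basis, (1) is a gradient flow on orthonormal $k$-frames in $\mathbb R^{d+2dk}$ that does not depend on $m$. The proof of part 1 uses only $BE=0$, $\|B\|\le2\varepsilon$ and the uniform bounds on the inverses. So all second-order critical points of this reduced flow also have $M=I$. Its initial point is the polar factor of

$$\hat\Gamma=(E^\top\Gamma;\ \Theta_1R_1;\ \dots;\ \Theta_{2d}R_{2d}).$$

We use two standard facts (Muirhead, 1982). First, the entries of $R_j$ are independent: standard normal above the diagonal, and $\chi$-distributed with at least $m/2-k$ degrees of freedom on it. Their densities are uniformly bounded. Second, the map $(\Theta,R)\mapsto\Theta R$ has Jacobian proportional to $\prod_iR_{ii}^{k-i}$.

With probability $1-o(1)$, all diagonal entries of the $R_j$ are at least $1$ and $\|\hat\Gamma\|_F\le m$. On this event, the law of $\hat\Gamma$ is at most a constant times Lebesgue measure on a ball of radius $m$. The polar factor of a uniform point of this ball is uniform. So, on this event, the initial law has density $m^{O(1)}$.

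Lemma 3 with $\mathcal U=\{M\succ0.99I\}$ now gives

$$\Pr(T>\tau)\le o(1)+m^{O(1)}e^{-c\tau}.$$

Take $\tau$ to be a large multiple of $\log m$. ∎

**Proof of Proposition 7.** As $m\to\infty$, $nM_0$ converges in law to $GG^\top\succ0$, with $G\in\mathbb R^{d\times k}$ standard Gaussian. With probability at least $1-\delta$, all eigenvalues of $M_0$ are therefore $\Theta(1/m)$.

Lemmas 1 and 2(1) hold separately for each of the two losses. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M$, with unit eigenvectors $z_i$. At almost every time,

$$\dot\mu_i=2\mu_i(1-\mu_i)\,z_i^\top Hz_i\ge0. \tag{8}$$

*Part 1.* Here $H=AMA$, so $\lambda_d^2\mu_dI\preceq H\preceq\mu_1I$. Before time $T$, equation (8) gives $\dot\mu_1\le2\mu_1^2$ and $\dot\mu_d\ge0.02\,\lambda_d^2\mu_d^2$. Integrating gives $T=\Theta(m)$.

*Part 2.* Here $H=\beta vv^\top$ and $S\succeq0$. Thus $f=\frac\beta2w^\top(I-\gamma S)w\le\frac\beta2|w|^2$, while

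$$\dot f=\beta^2|(I-\Pi)u|^2|w|^2=\beta D(M)|w|^2.$$

It follows that $\frac d{dt}\log f\ge2D(M)=\frac d{dt}\log\det M$. The function $f$ is bounded uniformly in $m$, and initially $f\ge\frac\beta2r_A^\top M_0r_A=\Omega(1/m)$. Therefore

$$\det M_t=O(m)\det M_0=O(m^{1-d}).$$

By (8), every $\mu_i$ remains $\Omega(1/m)$. Hence $\mu_2^2\le\mu_1\mu_2=O(1/m)$.

*Part 3.* Before time $T$ we have $\operatorname{tr}(I-M)\ge0.01$. By Lemma 2, $\log\det M$ then grows at a rate bounded below independently of $m$. It starts at $-d\log m+O(1)$ and never exceeds zero, so $T=O(\log m)$. Since $H$ is bounded, (8) gives $T=\Omega(\log m)$. ∎

## D Limitations

**The training model.** We analyze linear networks, exact expectations, optimal heads and a fixed policy. Conservation of signs depends on this model. A slowly trained latent model initialized at the identity, or a separate two-step prediction head, may avoid the obstruction. Normalized gradient steps may remove the slowdown in Proposition 7(1), although no change of time affects Propositions 4 and 5. We ran no experiments and do not claim that these mechanisms cause the failures observed with deep networks.

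**The scope of the guarantees.** Our chains are symmetric, which strengthens the lower bounds but restricts the upper bounds. Proposition 5 concerns an explicit ball of observation functions and does not cover random ones. The constants in Proposition 6 come from compactness and are not explicit. That proposition also says nothing about distractors slower than the foreground.
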